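\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tD}{\tilde{\mathcal{D}}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\kl}{\mathrm{kl}}

\title{Near-Optimal Bootstrapping for Bandits with\\
Adversarial Rewards and Smoothed Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether bootstrapping can drive exploration in contextual bandits for an arbitrary model class. We propose \emph{stabilized bootstrapping} (SB), which follows policies fitted to randomly perturbed data and creates a pseudo-example whenever one observation could overturn its decision too easily. SB reaches the policy class only through a weighted classification oracle, and its only other inputs are the number of arms $K$ and the horizon $T$. We let an adaptive adversary choose both the rewards and the distribution of every context, provided that this distribution has density at most $1/\sigma$ with respect to an unknown base measure. For any class of Natarajan dimension $d$, we prove that SB has expected regret $\tilde O(\sqrt{KdT/\sigma})$. We also prove a lower bound, valid for all algorithms, that matches this rate in all four parameters up to logarithmic factors. The analysis combines an entropy inequality for the bootstrap with the counting argument that bounds increasing subsequences of a random permutation.
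\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a contextual bandit problem, an agent repeatedly observes a \emph{context}, pulls one of $K$ \emph{arms} and sees the \emph{reward} of that arm alone. The context may describe a patient or a visitor to a website, and the arms may be treatments or recommendations. The agent aims to do nearly as well as the best \emph{policy} in a given class $\Pi$, and its shortfall over $T$ rounds is its \emph{regret}. Applications add three difficulties to the trade-off between exploration and exploitation. The class is too large to enumerate, so the agent can only fit it to data. No model in the class need describe the rewards correctly. Finally, the population of contexts changes over time, possibly in response to the agent.

The classical strategies each meet only some of these difficulties. Exponential weights~\cite{exp4} has regret $O(\sqrt{KT\log|\Pi|})$ for arbitrary contexts and rewards, but it stores a weight for every policy. Optimism and Thompson sampling need a correct reward model, together with confidence sets or a posterior for it. The $\epsilon$-greedy strategy needs only a fitting routine, but its regret is of order $T^{2/3}$.

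Bootstrapping promises efficient exploration from a fitting routine alone: the agent perturbs its data, refits, and follows the result~\cite{eckles,osband}. Vaswani et al.~\cite{vaswani} showed that the form of the perturbation matters. Resampling with replacement can have nearly linear regret, and forced exploration brings this down to about $T^{2/3}$. Their weighted bootstrap reproduces Thompson sampling for Bernoulli, categorical and Gaussian rewards. They pointed out that the pseudo-examples used to start a bootstrap are usually chosen ad hoc, and they asked whether bootstrapping is near-optimal for generalized linear models. Later work proved guarantees for perturbed data in multi-armed, linear and generalized linear bandits~\cite{giro,linphe,glmfpl,evill}. These analyses use the structure of the model and assume that it is correct.

General classes have been studied in the literature on \emph{oracle-efficient} algorithms, which call an offline fitting routine polynomially often. When contexts and rewards are i.i.d., regret of order $\sqrt T$ is attainable~\cite{monster,falcon}. When contexts are arbitrary, no efficient general reduction exists~\cite{hazankoren}. For i.i.d.\ contexts and adversarial rewards, bounds of order $T^{3/4}$~\cite{bistro} and $T^{2/3}$~\cite{syrgkanis} were recently improved to $\tilde O(\sqrt{KT\log|\Pi|})$ by Banihashem and Hajiaghayi~\cite{banihashem}. All three works draw extra samples from the context distribution. Without such samples, Buzaglo and Hazan~\cite{buzaglo} obtain a $T^{2/3}$ rate.

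The standard model for changing contexts is the \emph{smoothed} adversary~\cite{hrs,bdgr}, whose distributions have density at most $1/\sigma$ with respect to a base measure. For an unknown base measure and a correctly specified reward model, Block, Rakhlin and Shetty~\cite{brs} obtain bandit regret $\tilde O(\sigma^{-1/2}K^{3/2}d^{1/4}T^{3/4})$ from a regression oracle. Adversarial labels have been treated under full information, by Blanchard~\cite{blanchard} with covers and by Voitovych et al.~\cite{voitovych} with an oracle. Adding uniform exploration to such a learner again costs at least $T^{2/3}$.

In this work, we show that one bootstrapping procedure meets all three difficulties at the optimal rate. Section~\ref{sec:procedure} introduces stabilized bootstrapping (SB), which decides from the data where to place pseudo-examples and how heavily to weight them. In Sections~\ref{sec:regret} and~\ref{sec:smooth}, we prove that its regret is $\tilde O(\sqrt{KdT/\sigma})$ for adaptive adversarial rewards and adaptive smoothed contexts. SB is not told $d$, $\sigma$ or the base measure, and it draws no extra contexts. We know of no earlier oracle-efficient $\sqrt T$ bound in this setting. The result follows from a more general theorem, in which the adversary inspects a randomly ordered list of contexts and presents any subsequence of it. In Section~\ref{sec:lower}, we prove that no algorithm can improve the rate by more than logarithmic factors.

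Several of our tools are borrowed. The potential function is that of follow-the-perturbed-leader~\cite{kalai}. Buzaglo and Hazan~\cite{buzaglo} also attach perturbations to observed contexts, and bound instability on past contexts before passing to new ones. Our hierarchy of levels resembles that of Auer~\cite{auer}, and our loss estimates use implicit exploration~\cite{neu}. The entropy inequality is the one used in~\cite{imr} to prove Chang's lemma. The counting combines the first-moment bound for increasing subsequences~\cite{hammersley} with backward decoding in the manner of~\cite{seidel,moser}. What we add is the rule for creating pseudo-examples, and the proof that this rule can be triggered only rarely.

\section{Background}
\label{sec:background}

Section~\ref{sec:framework} fixes the protocol and Section~\ref{sec:contexts} states our assumptions on the contexts. Section~\ref{sec:bootstrapping} defines the bootstrap that SB uses.

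\subsection{Bandits Framework}
\label{sec:framework}

Assume that $2\le K\le T$ and let $L=\lceil\log_2T\rceil$. In round $t$, the environment produces a context $x_t$ and a reward vector $r_t\in[0,1]^K$. They may depend on each other and on everything that happened in earlier rounds, but not on the agent's current or future coin flips. The agent sees $x_t$, pulls an arm $j_t\in[K]$ and observes $r_t(j_t)$. A policy maps contexts to arms, and the regret against a policy $\pi\in\Pi$ is
\[
R_\pi(T)=\sum_{t=1}^T\big[r_t(\pi(x_t))-r_t(j_t)\big].
\]
If the rewards follow a fixed model whose greedy policy is $\pi$, then $\E[R_\pi(T)]$ is the expected cumulative regret studied in~\cite{vaswani}.

We measure the size of $\Pi$ by the smallest $\beta\ge1$ such that $\Pi$ labels any $T^2$ contexts in at most $e^\beta$ different ways. For a finite class, $\beta\le\max\{1,\ln|\Pi|\}$. For a class of Natarajan dimension $d\ge1$, we have $\beta=O(d\log T)$~\cite{natarajan}. All maps are assumed measurable, and $O(\cdot)$ hides only absolute constants.

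\subsection{Context Processes}
\label{sec:contexts}

The contexts are \emph{$\sigma$-smooth} if there is a probability measure $\mu$ such that, in every round, the law $\mu_t$ of $x_t$ given the past satisfies $d\mu_t/d\mu\le1/\sigma$. The case $\sigma=1$ is that of i.i.d.\ contexts. An adversary that switches at will among $n$ fixed distributions is $1/n$-smooth. A predetermined sequence of distributions, whose consecutive total variation distances add up to $V$, is $1/(1+V)$-smooth with $\mu\propto\max_t\mu_t$.

Our main theorem uses a more permissive model. The contexts are \emph{selected from a pool of size $N\ge T$} if there is an exchangeable sequence $X_1,\dots,X_N$, independent of the agent's coin flips, such that $x_t=X_{i_t}$ with $i_1<i_2<\cdots$. The environment may look at the entire pool when it chooses the indices and the rewards. It may also stop before round $T$, in which case the regret is summed over the rounds played. The agent knows neither the pool nor $N$. For instance, any $T$ contexts presented in a uniformly random order form a pool of size $T$.

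\subsection{Bootstrapping}
\label{sec:bootstrapping}

A \emph{weighted example} is a triple $(x,j,u)$ made of a context, an arm and a real number. For a finite multiset $\cD$ of weighted examples, let
\[
\cL(\pi,\cD)=\sum_{(x,j,u)\in\cD}u\,\I\{\pi(x)=j\}.
\]
The oracle $\Fit(\cD)$ returns a maximizer of $\cL(\cdot,\cD)$ over $\Pi$. This is the cost-sensitive classification oracle of~\cite{monster}. It may break ties by any deterministic rule that depends only on the multiset $\cD$. We write $+$ for adding an element to a multiset.

As in~\cite{vaswani}, a bootstrap sample is the maximizer of a random objective whose mean is the original objective. Our randomness comes from \emph{pseudo-examples} $e=(x_e,j_e,w_e,q_e)$, with weight $w_e>0$ and rate $q_e\in(0,1/2]$. A \emph{state} $(\cD,\cE)$ consists of weighted examples and pseudo-examples. Given a state, draw independent variables $Z_e$, $e\in\cE$, with
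\[
\Prob(Z_e=1)=\Prob(Z_e=-1)=q_e,\qquad\Prob(Z_e=0)=1-2q_e.
\]
The \emph{replicate} $\tD$ consists of $\cD$ and of the examples $(x_e,j_e,Z_ew_e)$ with $Z_e\ne0$. Thus $\E_Z[\cL(\pi,\tD)]=\cL(\pi,\cD)$, and the \emph{bootstrap sample} is $\tilde\pi=\Fit(\tD)$.

To measure how firmly the bootstrap sample chooses arm $j$ at a context $x$, define
\[
U_j(0)=\I\{\tilde\pi(x)=j\},\qquad
U_j(u)=\I\big\{\Fit\big(\tD+(x,j,u)\big)(x)=j\big\}\quad\text{for }u\ne0.
\]
Adding the optimality inequalities at $u$ and $u'$ gives $(u'-u)(U_j(u')-U_j(u))\ge0$, so $U_j$ is nondecreasing. For $w>0$, each of the following is therefore the mean of a Bernoulli variable:
\begin{equation}
\label{eq:PIJ}
P_j=\E_Z[U_j(0)],\quad
I_j(w)=\E_Z[U_j(0)-U_j(-w)],\quad
J_j(w)=\E_Z[U_j(w)-U_j(-w)].
\end{equation}
Here $P_j$ is the probability that the bootstrap sample picks arm $j$. The \emph{instability} $I_j(w)$ is the probability that it picks arm $j$ but would give it up after a penalty of size $w$.

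\section{Stabilized Bootstrapping}
\label{sec:sb}

We present SB in Section~\ref{sec:procedure} and bound its regret in the pool model in Section~\ref{sec:regret}. Section~\ref{sec:smooth} turns to smoothed contexts and generalized linear models.

\subsection{Procedure}
\label{sec:procedure}

\begin{algorithm}[ht]
\caption{Stabilized bootstrapping}
\label{algo:sb}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $K$, $T$ and the oracle $\Fit$
\STATE Let $s_0$ be the largest power of two not exceeding $\min\{1/2,\sqrt{K/T}\}$
\STATE For every level $s\in\cS=\{s_0,2s_0,\dots,1/2\}$, set $\cD_s=\cE_s=\emptyset$
\FOR{$t=1$ {\bfseries to} $T$}
  \STATE Observe $x_t$
  \FOR{$s\in\cS$ in increasing order}
    \STATE Draw $96KL/s^2$ independent replicates of $(\cD_s,\cE_s)$, and let $\hat P,\hat I,\hat J$ be the empirical versions of~\eqref{eq:PIJ} at $x=x_t$
    \STATE For every arm $j$, set
    \[
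    p_j=(1-s)\hat P_j+\frac sK,\qquad
    w_j=16L\cdot2^{\lceil\log_2(1/p_j)\rceil},\qquad
    v_j=\max\{\hat I_j(w_j)-sp_j,\,0\}
    \]
    \IF{$\sum_jv_j\le s$}
      \STATE \emph{Accept}: draw $j\sim p$, pull $j_t=j$ and observe $r_t(j)$
      \STATE With probability $\dfrac{1-r_t(j)}{w_j(p_j+s/K)}$, add the \emph{penalty} $(x_t,j,-w_j)$ to $\cD_s$
      \STATE Go to the next round
    \ELSE
      \STATE \emph{Reject}: draw $j$ with probability proportional to $v_j$, without pulling it
      \STATE Let $q$ be the power of two with $s/2<q\,w_j\hat J_j(w_j)\le s$
      \STATE Add the pseudo-example $(x_t,j,w_j,q)$ to $\cE_s$
    \ENDIF
  \ENDFOR
  \STATE If every level has rejected, pull arm $1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{algo:sb} keeps a separate state for each \emph{level} $s$, and one may think of $s$ as the regret that this level is allowed per round. A context visits the levels in increasing order until one of them finds its decision stable. That level follows a bootstrap sample, apart from exploring uniformly with probability $s$. It then records an importance-weighted estimate of the loss $1-r_t(j_t)$. The estimate is thinned, so that it is nonzero with probability at most $1/(16L)$.

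A level that finds its decision unstable passes the context on and stores a pseudo-example at an unstable arm. The weight of the pseudo-example equals that of the penalty which could have overturned the decision. Its rate is chosen so that the added noise costs $O(s)$ regret.

\subsection{Regret of Stabilized Bootstrapping}
\label{sec:regret}

\begin{theorem}
\label{thm:main}
Let $\Pi$ be any policy class, let the rewards be arbitrary, and let the contexts be selected from a pool of size $N$.
\begin{enumerate}
\item[(i)] For every $\pi\in\Pi$, SB satisfies
\[
\E[R_\pi(T)]=O\big(\sqrt{K\beta N}\,\log^{5/2}T\big).
\]
\item[(ii)] If $\sqrt{K/T}$ is replaced by $\sqrt{K\beta/T}$ in the definition of $s_0$, then the same bound holds for $\E[\sup_{\pi\in\Pi}R_\pi(T)]$.
\end{enumerate}
In both cases SB makes $O(T\log T)$ oracle calls per round, each on at most $T$ examples.
\end{theorem}

\begin{proof}
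The full argument is in Appendix~\ref{app:main}; we outline it here. Each visit to level $s$ costs $O(s)$ regret, whatever the contexts are (Lemma~\ref{lem:potential}). It remains to count rejections.

The bootstrap sample holds at most $\beta$ nats of information about the variables $Z_e$ (Lemma~\ref{lem:entropy}). A pseudo-example that has just been created accounts for about $s^2$ of them (Lemma~\ref{lem:new}). Ignoring the choice of arm, only about $B=\beta/s^2$ of the pseudo-examples in any state can therefore be the newest one. Removing them one at a time shows that a given set of $k$ pseudo-examples can be created in only about $B^k$ orders. However, the pool presents their contexts in a uniformly random order. The probability of $k$ rejections is thus at most about $\binom NkB^k/k!$, which is negligible once $k\gg\sqrt{NB}$.

Lemma~\ref{lem:count} makes this precise. The choice of arm adds a factor $\sqrt K$. The penalties add a term that, because of the thinning, is at most a quarter of the visits to the level. The theorem follows by summing over levels.
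\end{proof}

In part~(i), the policy $\pi$ may depend on the pool and on the environment's own randomness. Hence, if the environment does not react to the agent, the untuned algorithm already competes with the best policy in hindsight.

\subsection{Smoothed Contexts}
\label{sec:smooth}

\begin{theorem}
\label{thm:smooth}
Let the rewards be arbitrary and the contexts be $\sigma$-smooth with respect to an unknown measure. Then both parts of Theorem~\ref{thm:main} hold with the bound
\[
O\big(\sqrt{K\beta T/\sigma}\,\log^{5/2}T\big).
\]
\end{theorem}

\begin{proof}
By rejection sampling, as in the coupling of~\cite{hrs,bdgr}, smooth contexts can be selected from an i.i.d.\ pool of size $O(T/\sigma)$. Appendix~\ref{app:smooth} has the details.
\end{proof}

As an illustration, consider the generalized linear setting of~\cite{vaswani}. Arm $j$ has mean reward $g(\langle x,\theta_j^*\rangle)$, where $x,\theta_j^*\in\mathbb R^d$ and $g$ is nondecreasing. Let $\Pi$ consist of the policies $x\mapsto\arg\max_j\langle x,\theta_j\rangle$, with ties going to the smallest index. The labels of $T^2$ contexts are determined by the signs of at most $T^2K^2$ linear forms in $Kd$ variables, so $\beta=O(Kd\log T)$. SB then has regret $\tilde O(K\sqrt{dT/\sigma})$. This bound does not involve the link function, the norms of the parameters or the covariance of the contexts. If the model is wrong, the same bound holds against every linear policy.

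\section{Optimality of the Rate}
\label{sec:lower}

The next result shows that Theorem~\ref{thm:smooth} is tight up to logarithmic factors, in the worst case over classes with a given $\beta$. It places no limit on computation.

\begin{theorem}
\label{thm:lower}
Let $d\ge1$ be an integer, $\sigma\le1/2$ and $T\ge4Kd/\sigma$. There is a class $\Pi$ with $\beta\le d\ln(KT^2+1)$ and Natarajan dimension at most $d$ with the following property. For every algorithm, there are a $\sigma$-smooth environment and a policy $\pi\in\Pi$ such that
\[
\E[R_\pi(T)]\ge\tfrac1{32}\sqrt{KdT/\sigma}.
\]
\end{theorem}

\begin{proof}
The construction in Appendix~\ref{app:lower} is a $K$-ary bandit version of the threshold examples in~\cite{brs,blanchard}. The contexts move down $d$ unknown paths in a tree, and each new node costs $\Omega(K)$ wrong pulls. Smoothness allows paths of length about $\sqrt{T/(Kd\sigma)}$.
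\end{proof}

\section{Discussion}
\label{sec:discussion}

We have shown that bootstrapping with data-driven pseudo-examples attains the minimax regret, up to logarithmic factors, for general policy classes with adversarial rewards and smoothed contexts. It needs no confidence sets, no posterior and no tuning, except for the value of $\beta$ in part~(ii) of Theorem~\ref{thm:main}.

The result has limits. SB fits policies by weighted classification, which is computationally hard in the worst case for many classes. It is a different algorithm from the weighted likelihood bootstrap of~\cite{vaswani}, and our theorems say nothing about the regret of that procedure. The constants are large, and we have run no experiments. Two questions seem natural. Can the rate be kept with a polylogarithmic number of fits per round? Can $K$ be replaced by a measure of the structure of the arms?

\appendix

\section{Proof for Theorem~\ref{thm:main}}
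\label{app:main}

The regret is at most $T$, so we may assume that $N\le T^2$. In both parts of the theorem $s_0\ge1/T$, so there are at most $L$ levels. A \emph{visit} is a pair $(t,s)$ such that level $s$ is reached in round $t$. Let $n_s$ be the number of visits to level $s$, and let $n_1$ be the number of rounds in which every level rejects. Level $s$ then rejects exactly $n_{2s}$ times. Within a visit, we omit the argument $w_j$ of $I_j,J_j,\hat I_j,\hat J_j$.

We first record some consequences of the definitions. In every visit,
\begin{equation}
\label{eq:basic}
T^{-2}\le s/K\le p_j\le1,\qquad
\hat I_j\le\hat P_j\le2p_j,\qquad
16L\le w_jp_j<32L.
\end{equation}
The weight $w_j$ thus belongs to a fixed set $\mathcal W$ of at most $2L+1\le3L$ values. A penalty is stored with probability at most $1/(16L)$. If $v_j>0$, then $\hat J_j\ge\hat I_j>sp_j$, and the rate $q$ that goes with arm $j$ satisfies
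\begin{equation}
\label{eq:rate}
s/2<qw_j<1/p_j\le K/s.
\end{equation}
In particular $q<1/(16L)$, so $q$ is a valid rate. Since $2K/s^2\le2T^3$, at most $4L$ rates are possible for given $s$ and $w_j$.

We use twice the standard fact that relative entropy dominates squared Hellinger distance. For Bernoulli distributions it gives
\begin{equation}
\label{eq:kl}
\kl(a\,\|\,b)\ge(\sqrt a-\sqrt b)^2.
\end{equation}

Let $\eta=s/(4\sqrt K)$. We call a visit \emph{accurate} if $|\sqrt{\hat m}-\sqrt m|\le\eta$ for each of the quantities $m=P_j,I_j(w),J_j(w)$, with $j\in[K]$ and $w\in\mathcal W$, and its empirical version $\hat m$. Given the past and $x_t$, accuracy depends only on the replicates drawn in the visit.

\begin{lemma}[Accuracy of the Estimates]
\label{lem:accuracy}
The expected number of inaccurate visits is at most $T^{-2}$. In an accurate visit:
\begin{enumerate}
\item[(a)] $\sum_j|\hat P_j-P_j|\le s/2$, and $P_j\le4p_j$ for all $j$;
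\item[(b)] if the level accepts, then $\sum_jI_j\le9s/2$;
\item[(c)] if $v_j>0$, then $\hat J_j/2\le J_j\le2\hat J_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each estimate is an average of $M=96KL/s^2$ independent Bernoulli variables. By the Chernoff bound and~\eqref{eq:kl}, it fails the accuracy condition with probability at most $2e^{-M\eta^2}=2e^{-6L}$. There are at most $TL$ visits, with at most $7KL$ estimates each. Since $K\le T\le2^L$, we have $14TKL^2e^{-6L}\le T^{-2}$.

For (a), the Cauchy--Schwarz inequality gives
\[
\sum_j|\hat P_j-P_j|\le\eta\sum_j\Big(\sqrt{\hat P_j}+\sqrt{P_j}\Big)\le2\eta\sqrt K=s/2.
\]
Also $P_j\le2\hat P_j+2\eta^2\le4p_j$, because $p_j\ge\hat P_j/2+s/K$. For (b), acceptance implies $\sum_j\hat I_j\le\sum_j(v_j+sp_j)\le2s$. Hence $\sum_jI_j\le4s+2K\eta^2\le9s/2$. For (c), we have $\hat J_j>s^2/K=16\eta^2$. Hence $\sqrt{J_j}$ lies between $\frac34\sqrt{\hat J_j}$ and $\frac54\sqrt{\hat J_j}$.
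\end{proof}

Next we bound the cost of a visit. Write $\ell_t=1-r_t$ for the loss vector, and define the \emph{potential} of level $s$ as
\[
\Phi_s=\E_Z\Big[\max_{\pi\in\Pi}\cL(\pi,\tD_s)\Big],
\]
where $\tD_s$ is a replicate of its current state. The potential starts at zero. Let $\Phi_s^{\mathrm{end}}$ be its final value, and let $\Lambda_s$ be the agent's total loss in the rounds that level $s$ accepts.

\begin{lemma}[Cost of the Visits]
\label{lem:potential}
For arbitrary contexts and rewards,
\[
\sum_{s\in\cS}\E\big[\Lambda_s+\Phi_s^{\mathrm{end}}\big]\le7\sum_{s\in\cS}s\,\E[n_s]+1.
\]
\end{lemma}

\begin{proof}
Consider a visit $(t,s)$. Condition on the past, on $(x_t,r_t)$ and on the replicates of this visit. Let $\Phi_{s,j}(u)$ be the potential that results from adding $(x_t,j,u)$ to $\cD_s$. The policy fitted with this example cannot exceed the old maximum on the remaining examples, so
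\begin{equation}
\label{eq:tilt}
\Phi_{s,j}(u)-\Phi_s\le u\,\E_Z[U_j(u)].
\end{equation}

Suppose that the level rejects and stores $(x_t,j,w_j,q)$. By~\eqref{eq:tilt}, the potential increases by
\[
q\big[\Phi_{s,j}(w_j)+\Phi_{s,j}(-w_j)-2\Phi_s\big]\le qw_jJ_j.
\]
In an accurate visit this is at most $2s$, by Lemma~\ref{lem:accuracy}(c). It is always at most $T^2$, by~\eqref{eq:rate}.

Suppose that the level accepts, and put
\begin{equation}
\label{eq:barloss}
\bar\ell_j=\ell_t(j)\,\frac{p_j}{p_j+s/K}\in[0,1].
\end{equation}
The penalty $(x_t,j,-w_j)$ is stored with probability $\bar\ell_j/w_j$. By~\eqref{eq:tilt}, the expected change in the potential is at most $-\sum_j\bar\ell_j(P_j-I_j)$. Since $p_j(\ell_t(j)-\bar\ell_j)\le s/K$ and $p_j\le\hat P_j+s/K$, the agent's expected loss is at most $\sum_j\hat P_j\bar\ell_j+2s$. The sum of these two quantities is at most
\[
2s+\sum_j|\hat P_j-P_j|+\sum_jI_j.
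\]
In an accurate visit this is at most $7s$. In any accepting visit the sum is at most $1$, because a penalty cannot increase the potential.

We now add up all visits. The inaccurate ones contribute at most $T^2\cdot T^{-2}=1$ in expectation.
\end{proof}

To count rejections, we measure how much the bootstrap sample reveals about each pseudo-example. For a state $(\cD,\cE)$ and $e\in\cE$, let $Y_e=\I\{\tilde\pi(x_e)=j_e\}$. Let $\iota_e(\cD,\cE)$ be the mutual information between $Z_e$ and $Y_e$, in nats. It does not depend on the order in which the state was built.

\begin{lemma}[Total Information]
\label{lem:entropy}
Every state with $|\cE|\le T^2$ satisfies $\sum_{e\in\cE}\iota_e(\cD,\cE)\le\beta$.
\end{lemma}

\begin{proof}
Let $H$ denote entropy, $Z=(Z_e)$ and $Y=(Y_e)$. Independence gives $H(Z)=\sum_eH(Z_e)$, and subadditivity gives $H(Z\mid Y)\le\sum_eH(Z_e\mid Y_e)$. Thus $\sum_e\iota_e\le H(Z)-H(Z\mid Y)\le H(Y)$. The vector $Y$ takes at most $e^\beta$ values.
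\end{proof}

\begin{lemma}[A New Pseudo-Example Is Informative]
\label{lem:new}
Let $c_s=10240L/s^2$. Consider an accurate visit to level $s$ in state $(\cD,\cE)$, and condition on the past, the context and the replicates of the visit. The probability that a given pseudo-example $e$ is stored is at most $c_s\,\iota_e(\cD,\cE+e)$.
\end{lemma}

\begin{proof}
The probability is zero unless the level rejects and $e=(x_t,j,w_j,q)$, with $v_j>0$ and $q$ as in Algorithm~\ref{algo:sb}. In that case it equals $v_j/\sum_iv_i\le\hat I_j/s$.

In the state $(\cD,\cE+e)$, the conditional means of $Y_e$ given $Z_e=1$ and $Z_e=-1$ are $a=\E_Z[U_j(w_j)]$ and $b=\E_Z[U_j(-w_j)]$, where $U_j$ refers to the state $(\cD,\cE)$. We have $a-b=J_j$ and $b\le P_j\le4p_j$. Let $m$ be the unconditional mean of $Y_e$. Dropping the term for $Z_e=0$ and using~\eqref{eq:kl},
\[
\iota_e\ge q\big[\kl(a\,\|\,m)+\kl(b\,\|\,m)\big]
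\ge\frac q2\big(\sqrt a-\sqrt b\big)^2
\ge\frac{qJ_j^2}{8a}
\ge\frac{qJ_j^2}{8(J_j+4p_j)}.
\]
The last expression increases with $J_j$, and $J_j\ge\hat J_j/2$. Therefore
\[
\iota_e\ge\frac{q\hat J_j}{16}\cdot\frac{\hat J_j}{\hat J_j+8p_j}
\ge\frac{sp_j}{1024L}\cdot\frac{\hat I_j}{10p_j}
=\frac1{c_s}\cdot\frac{\hat I_j}s.
\]
The second inequality uses $q\hat J_j>s/(2w_j)>sp_j/(64L)$ for the first factor. It uses $\hat J_j\ge\hat I_j$ and $\hat I_j\le2p_j$ for the second.
\end{proof}

The following lemma is the only step in the proof of part~(i) that uses the assumption on the contexts.

\begin{lemma}[Number of Rejections]
\label{lem:count}
Let $G=1200\sqrt{K\beta NL^3}$. For every $s\in\cS$,
\[
\E[n_{2s}]\le\frac Gs+\frac14\,\E[n_s]+3.
\]
\end{lemma}

\begin{proof}
Draw a uniform permutation $\rho$ of $[N]$, independently of everything else, and define $\xi$ by $\xi_{\rho(i)}=X_i$. Since the pool is exchangeable, $\xi$ is independent of $\rho$. We condition on $\xi$. The pool is now a fixed collection of $N$ \emph{items}, with contexts $\xi_1,\dots,\xi_N$, listed in a uniformly random order. Each item is presented at most once.

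A \emph{record} is a possible addition to the state of level $s$, tagged with the item at which it is made. A penalty record consists of an item, an arm and a weight, so there are at most $C_1=3NKL$ of them. A pseudo-example record also has a rate, so there are at most $C_2=12NKL^2$ of them. A \emph{transcript} is a sequence $\tau=(e_1,\dots,e_n)$ of records with distinct items. Let $(\cD^i,\cE^i)$ be the state formed by its first $i$ records, and define
\[
W(\tau)=\prod_{i=1}^n\omega_i,\qquad
\omega_i=\begin{cases}
c_s\,\iota_{e_i}(\cD^i,\cE^i)&\text{if $e_i$ is a pseudo-example,}\\
1&\text{if $e_i$ is a penalty.}
\end{cases}
\]
These numbers do not depend on $\rho$. Let $\mathcal A$ be the event that all visits are accurate.

\emph{Step 1: the probability of one transcript.} We claim that
\begin{equation}
\label{eq:transcript}
\Prob\big(\mathcal A\text{ holds and the records stored by level $s$ are exactly }\tau\big)\le\frac{W(\tau)}{n!}.
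\end{equation}
Condition on $\rho$. Let $\mathcal H_i$ be the event that the first $i$ records stored are $e_1,\dots,e_i$ and that they are stored in accurate visits. These events decrease with $i$. Suppose that $e_i$ is a pseudo-example. For $\mathcal H_i$ to occur, the item of $e_i$ must reach level $s$ at a time when $\mathcal H_{i-1}$ has occurred and the state is still $(\cD^{i-1},\cE^{i-1})$. This can happen at most once. By Lemma~\ref{lem:new}, that visit is accurate and stores $e_i$ with conditional probability at most $\omega_i$. Thus $\Prob(\mathcal H_i\mid\rho)\le\omega_i\,\Prob(\mathcal H_{i-1}\mid\rho)$ for every $i$, and $\Prob(\mathcal H_n\mid\rho)\le W(\tau)$.

Moreover, $\mathcal H_n$ is impossible unless the $n$ items appear in the pool in the order given by $\tau$. This has probability $1/n!$, which proves~\eqref{eq:transcript}.

\emph{Step 2: the sum over orderings.} Put $B=c_s\beta$. Fix a set of $k$ pseudo-example records and $b$ penalty records, with distinct items. We claim that
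\begin{equation}
\label{eq:orderings}
\sum_{\text{orderings $\tau$ of the set}}W(\tau)\le B^k\,\frac{(k+b)!}{k!}.
\end{equation}
We use induction on $k+b$; the empty transcript has weight $1$. Group the orderings by their last record. The final state is the same for all of them. By Lemma~\ref{lem:entropy}, the factors $\omega_{k+b}$ of the $k$ possible last pseudo-examples add up to at most $B$. Those of the $b$ possible last penalties add up to $b$. The sum in~\eqref{eq:orderings} is therefore at most
\[
B\cdot B^{k-1}\frac{(k+b-1)!}{(k-1)!}+b\cdot B^k\frac{(k+b-1)!}{k!}=B^k\,\frac{(k+b)!}{k!},
\]
where the first term is absent if $k=0$.

\emph{Step 3: the sum over sets.} There are at most $(C_2^k/k!)(C_1^b/b!)$ such sets. Level $s$ stores $n_{2s}$ pseudo-examples; let $b_s$ be the number of penalties that it stores. By~\eqref{eq:transcript} and~\eqref{eq:orderings},
\[
\Prob(\mathcal A,\ n_{2s}=k,\ b_s=b)\le\frac{(C_2B)^k}{(k!)^2}\cdot\frac{C_1^b}{b!}.
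\]
This holds for every $\xi$, so we may drop the conditioning. Let $V=(n_{2s}-b_s\ln C_1)\,\I\{\mathcal A\}$. Since $\sum_ky^k/(k!)^2\le\exp(2\sqrt y)$ for $y\ge0$,
\[
\E[\exp V]\le1+\sum_k\frac{(eC_2B)^k}{(k!)^2}\sum_b\frac1{b!}\le\exp\big(2\sqrt{eC_2B}+2\big).
\]
Jensen's inequality gives $\E[V]\le2\sqrt{eC_2B}+2$. As $C_2B=122880\,K\beta NL^3/s^2$, this is at most $G/s+2$.

Finally, $n_{2s}\le V+b_s\ln C_1+T\,\I\{\mathcal A^c\}$. Here $\ln C_1\le\ln(3T^3L)\le4L$ and $\E[b_s]\le\E[n_s]/(16L)$. Also $T\,\Prob(\mathcal A^c)\le1$ by Lemma~\ref{lem:accuracy}. The lemma follows.
\end{proof}

We can now complete the proof of Theorem~\ref{thm:main}.

\begin{proof}
Let $\Sigma=\sum_{s\in\cS\cup\{1\}}s\,\E[n_s]$. Multiply the bound of Lemma~\ref{lem:count} by $2s$ and sum over $s\in\cS$. Since $n_{s_0}\le T$ and $\sum_{s\in\cS}s\le1$, we get $\Sigma-s_0T\le2GL+\Sigma/2+6$. That is,
\begin{equation}
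\label{eq:sigma}
\Sigma\le2s_0T+4GL+12.
\end{equation}

Let $\Lambda_s(\pi)$ be the loss of $\pi$ in the rounds that level $s$ accepts. Let $\hat\Lambda_s(\pi)=-\cL(\pi,\cD_s)$ be its estimate at the end of the game. The pseudo-examples contribute zero in expectation, so $\Phi_s^{\mathrm{end}}\ge-\hat\Lambda_s(\pi)$ for every $\pi$. Hence
\begin{equation}
\label{eq:decomposition}
R_\pi(T)\le n_1+\sum_{s\in\cS}\big[\Lambda_s+\Phi_s^{\mathrm{end}}\big]
+\sum_{s\in\cS}\big[\hat\Lambda_s(\pi)-\Lambda_s(\pi)\big].
\end{equation}
By Lemma~\ref{lem:potential}, the first two terms have total expectation at most $7\Sigma+1$. By~\eqref{eq:sigma}, this is $O(\sqrt{K\beta N}\log^{5/2}T)$ for either choice of $s_0$.

\emph{Part (i).} Consider a round accepted by level $s$, and let $j=\pi(x_t)$. By~\eqref{eq:barloss}, the estimate $\hat\Lambda_s(\pi)$ grows by $\bar\ell_j\le\ell_t(j)$ in conditional expectation. The last sum in~\eqref{eq:decomposition} thus has nonpositive expectation.

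\emph{Part (ii).} We may assume that $K\beta\le T/4$, since otherwise the bound is trivial. Let $\lambda=s/(32KL)$. By~\eqref{eq:basic}, $\lambda w_j\le s/(Kp_j)\le1$. We use $e^y-1\le y(1+y)$ for $y\in[0,1]$. In the same round as above, the increment $\Delta$ of $\hat\Lambda_s(\pi)$ satisfies, conditionally,
\[
\E[e^{\lambda\Delta}]=1+\frac{\bar\ell_j}{w_j}\big(e^{\lambda w_j}-1\big)
\le1+\lambda\bar\ell_j\Big(1+\frac s{Kp_j}\Big)
=1+\lambda\ell_t(j)\le e^{\lambda\ell_t(j)}.
\]
Given the pool, $\exp\big(\lambda[\hat\Lambda_s(\pi)-\Lambda_s(\pi)]\big)$ therefore has expectation at most $1$ for every $\pi$. It depends on $\pi$ only through the labels that $\pi$ gives to the pool, and there are at most $e^\beta$ labelings. By Jensen's inequality, $\E\sup_\pi[\hat\Lambda_s(\pi)-\Lambda_s(\pi)]\le\beta/\lambda$. The sum of these bounds over all levels is at most $64KL\beta/s_0=O(L\sqrt{K\beta T})$.

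\emph{Oracle calls.} For each replicate, one call gives $U_j(0)$ for all $j$. By monotonicity, $U_j(-w_j)=0$ except possibly at the arm chosen by that fit, so a second call gives all the $U_j(-w_j)$. After a rejection, a third call gives $U_j(w_j)$ for the arm drawn. A round thus uses at most $\sum_{s\in\cS}288KL/s^2=O(T\log T)$ calls. Each level stores at most one record per round, so no call has more than $T$ examples.
\end{proof}

\section{Proof for Theorem~\ref{thm:smooth}}
\label{app:smooth}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $\mu$. In round $t$, scan the entries that have not yet been scanned, and keep entry $X_i$ with probability $\sigma\,(d\mu_t/d\mu)(X_i)\le1$. Let $x_t$ be the first entry kept. Given the past, $x_t$ has law $\mu_t$, so this construction does not change the law of the interaction.

Given all that precedes it, each scanned entry is kept with probability exactly $\sigma$. Let $N=\lceil4T/\sigma\rceil$. By Chebyshev's inequality, the probability that the $T$ rounds need more than $N$ entries is
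\[
\Prob\big(\mathrm{Bin}(N,\sigma)<T\big)\le\frac{N\sigma}{(3N\sigma/4)^2}\le\frac4{9T}.
\]
Now stop the game if the first $N$ entries run out. The contexts of the stopped game are selected from the exchangeable pool $X_1,\dots,X_N$, so Theorem~\ref{thm:main} applies. Stopping changes each regret by at most $T$, and hence its expectation by less than $1$. \qed

\section{Proof for Theorem~\ref{thm:lower}}
\label{app:lower}

Let $m=\lfloor\sqrt{T/(4Kd\sigma)}\rfloor$. The assumptions imply that
\[
\frac1{2\sigma}\le\frac12\sqrt{\frac T{4Kd\sigma}}\le m\le T.
\]

\emph{The class.} The contexts are a symbol $\bot$ and the \emph{nodes} $(i,u)$, where $i\in[d]$ and $u$ is a string over $[K]$ of length less than $m$. A parameter $\theta=(\theta_1,\dots,\theta_d)$ consists of $d$ strings in $[K]^m$. The node $(i,u)$ is \emph{on the path} if $u$ is a prefix of $\theta_i$. At such a node, the policy $\pi_\theta$ chooses the next letter of $\theta_i$. At all other contexts it chooses arm $1$.

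Take any $n$ contexts and fix $i$. The labels of those with index $i$ are determined by the deepest one on the path, if there is one, and by its label. There are thus at most $(Kn+1)^d$ labelings, which gives the bound on $\beta$.

Next, no two nodes with the same index can be shattered. If they are incomparable, they cannot both receive labels other than $1$. If one is an ancestor of the other, a label other than $1$ at the descendant fixes the label of the ancestor. The Natarajan dimension is therefore at most $d$.

\emph{The environment.} Draw $\theta$ uniformly at random. At context $x$, the arm $\pi_\theta(x)$ has reward $1$ and all other arms have reward $0$. There are $m$ phases of $h=\lfloor T/m\rfloor$ rounds each, and any remaining rounds have context $\bot$. Put $\alpha=1/(2dm\sigma)$, so that $d\alpha\le1$. In phase $k$, the contexts are drawn independently. Each of the $d$ nodes of depth $k-1$ on the path has probability $\alpha$, and $\bot$ has the remaining probability. For each $\theta$, this process is $\sigma$-smooth with respect to the measure that puts mass $1/2$ on $\bot$ and mass $1/(2dm)$ on each node on the path.

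\emph{The regret.} Consider the node with index $i$ that appears in phase $k$. The number of its appearances is binomial with mean $h\alpha\ge T/(4dm^2\sigma)\ge K$. A binomial median is at least the integer part of the mean, so the node appears at least $K$ times with probability at least $1/2$.

Condition on the agent's coin flips, on the appearance times of all nodes, and on all letters of $\theta$ other than the $k$-th letter of $\theta_i$. That letter is the correct arm at this node, and it is still uniform. Until the phase ends, it affects the agent's observations only through the rewards at this node. The arms that the agent tries there before its first success therefore follow a fixed sequence, and the first $l$ of them are all wrong with probability at least $1-l/K$. Given $K$ appearances, the expected number of wrong pulls is at least $\sum_{l=1}^K(1-l/K)=(K-1)/2\ge K/4$.

No round has negative regret against $\pi_\theta$, and there are $dm$ nodes on the path. Averaging over $\theta$,
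\[
\E[R_{\pi_\theta}(T)]\ge\frac{dmK}8\ge\frac1{32}\sqrt{\frac{KdT}\sigma}.
\]
The bound therefore holds for at least one value of $\theta$. \qed

\end{document}
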